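# Geodesic Concavity of Matrix Splitting Bounds with Dualized Row Sums for Quadratic Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Every splitting $B=B_1-B_2$ into positive semidefinite (PSD) matrices yields a small semidefinite relaxation (SDR) of the quadratic assignment problem (QAP). Peng, Zhu, Luo and Toh showed that only non-redundant splittings need be considered, but an indefinite matrix has a continuum of them. We ask whether two such splittings can be merged into one whose bound is at least the average of their bounds. We prove that the matrix geometric mean does this, provided that the row-sum equations of the basic SDR are dropped or dualized with a common fixed multiplier.

That bound is therefore geodesically concave on the non-redundant splittings, and its local maximizers are global. A splitting within $\epsilon$ of its maximum can be found by exactly solving a number of semidefinite programs (SDPs) that is polynomial in $n$ and $\log(1/\epsilon)$, each with blocks of order at most $n$.

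When the row-sum equations are kept, concavity fails. For $n\ge 6$ our method still approximates the strongest PSD splitting: its gap to the mean objective value is optimal up to a factor of 4, the tolerance, and an additive term from the linear part of the problem. This term vanishes if there is no linear cost, both matrices have zero diagonals, and one has constant row sums. On such instances the three minimal trace schemes can lose a factor of order $\sqrt n$ in the basic SDR.

**Key words.** Quadratic Assignment Problem (QAP), Semidefinite Relaxation (SDR), Matrix Splitting, Geometric Mean, Geodesic Convexity, Lower Bound.

## 1 Introduction

Let $A,B$ be symmetric $n\times n$ matrices and let $C$ be an $n\times n$ matrix. We study the QAP

$$\min_{X\in\Pi}\ q(X),\qquad q(X)=\mathrm{Tr}(AXBX^T)+\langle C,X\rangle, \tag{1}$$

where $\Pi$ is the set of permutation matrices. We refer to [4] for applications and classical bounds.

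Exact methods for (1) need lower bounds that are both strong and cheap. The SDRs obtained by lifting $\mathrm{vec}(X)$ are strong, but their matrix variable has order about $n^2$ [17]. Mittelmann and Peng [9] and Peng, Mittelmann and Li [11] obtained SDRs with $O(n^2)$ variables by splitting $B$ into two PSD matrices. De Klerk, Sotirov and Truetsch [5] developed a related model with more matrix variables, based on the spectral decomposition.

The choice of the splitting was studied by Peng, Zhu, Luo and Toh [12]. They proved that removing a common PSD part from $B_1$ and $B_2$ never weakens the bound, and they selected splittings by minimizing a trace. They also observed that non-redundant splittings are not unique, and left open how to find the strongest one.

Non-redundant splittings appear in global optimization as undominated d.c. decompositions [1, 3], and the best member of certain parametric families of decompositions can be found by one SDP [18]. Here the splitting and the Lagrange multipliers enter the bound bilinearly, so that approach does not apply directly. Stott [16] identified the maximal lower bounds of two symmetric matrices, and hence the non-redundant splittings, with a quotient of an indefinite orthogonal group. This quotient is the classical space of majorants of a quadratic form [14]. To our knowledge, the behaviour of a relaxation bound on it has not been studied.

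In this paper we ask: *can two non-redundant splittings be merged into one whose bound is at least the average of their bounds?* Ordinary convexity points the wrong way, since for fixed $X$ the relaxed objective is a convex function of the splitting.

Our main result is that the answer is yes once the row-sum equations are dropped, or dualized with a common fixed multiplier. The bound is then concave along the geodesics of the matrix geometric mean (Theorem 3.2). This gives a minimax theorem and a weighted form of the minimal trace principle. Geodesic convexity is known in other matrix problems, notably optimal scaling [6, 13, 15], and our treatment of the multipliers borrows the quadratic inequalities of mixed structured singular value analysis [8]. The new step is a mean of two multipliers that matches the geometric mean of two splittings.

Our second result is an algorithm for the same model. It finds an $\epsilon$-strongest splitting from polynomially many small SDPs, assumed to be solved exactly (Theorem 4.1).

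Our third result concerns the basic model of [12] with its row-sum equations. There the geometric mean can be worse than both of the original splittings. Nevertheless, for $n\ge6$ the algorithm approximates the strongest PSD splitting within a factor of 4, measured from the mean objective value, up to an explicit term from the linear part (Theorem 5.3). Even when this term is zero, the three schemes of [12] can lose a factor of order $\sqrt n$.

Section 2 sets up the models and the geometric mean, and Section 3 proves concavity. Section 4 gives the algorithm, with one lemma proved in the appendix. Section 5 restores the row-sum equations.

We write $e$ for the vector of ones, $e_i$ for the unit vectors, $E=ee^T$ and $P=I-E/n$. The set of doubly stochastic matrices is $\Omega$, and $D_w$ is the diagonal matrix with diagonal $w$. We use $\langle U,V\rangle=\mathrm{Tr}(U^TV)$ and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. Inequalities and absolute values of vectors are componentwise. A sum-matrix is a matrix of the form $ye^T+ey^T$.

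## 2 Non-redundant Splittings and Their Geometric Means

Let $S=(B_1,B_2)$ satisfy $B=B_1-B_2$ and $B_1,B_2\succeq0$. The basic SDR of [12], with the linear term included, is

$$\mu(S)=\min\ \langle A,Y_1-Y_2\rangle+\langle C,X\rangle \tag{2}$$

subject to $X\in\Omega$ and, for $k=1,2$,

$$Y_k\succeq XB_kX^T,\qquad \mathrm{diag}(Y_k)=X\,\mathrm{diag}(B_k), \tag{3}$$

$$Y_ke=XB_ke. \tag{4}$$

We call (4) the *row-sum equations*. Let $\nu(S)\le\mu(S)$ be the optimal value without them. When $X$ is held fixed, we denote the two values by $\mu(X,S)$ and $\nu(X,S)$. Both problems are feasible for every $X\in\Omega$: write $X=\sum_j\lambda_jX_j$ as a convex combination of permutation matrices and take $Y_k=\sum_j\lambda_jX_jB_kX_j^T$.

Let $x_i^T$ be the $i$-th row of $X$, and define

$$\Sigma_i(X)=D_{x_i}-x_ix_i^T,\qquad \tau_X(N)=\big(\langle N,\Sigma_i(X)\rangle\big)_{i=1}^n .$$

The number $z^T\Sigma_i(X)z$ is the variance of the entries of $z$ under the distribution $x_i$. Hence $\Sigma_i(X)\succeq0$ and $\Sigma_i(X)e=0$. With $Z_k=Y_k-XB_kX^T$, the objective (2) becomes $q(X)+\langle A,Z_1-Z_2\rangle$, and (3) and (4) become

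$$Z_k\succeq0,\quad \mathrm{diag}(Z_k)=\tau_X(B_k),\qquad\text{and}\qquad Z_ke=0. \tag{5}$$

Thus the bounds depend on $B_k$ only through $PB_kP$. Replacing $B$ by $PBP$ subtracts a sum-matrix. This changes $\mathrm{Tr}(AXBX^T)$ on $\Omega$ by a linear function, which we absorb into $C$. **We therefore assume that $Be=0$.** Every PSD splitting of the original matrix is represented, with the same bounds, by a splitting in the following sense.

**Definition 2.1.** *A splitting is a pair $S=(B_1,B_2)$ of PSD matrices with $B_1-B_2=B$ and $B_1e=B_2e=0$. Its majorant is $M=B_1+B_2$. As in [12], it is non-redundant if $0\preceq R\preceq B_1$ and $R\preceq B_2$ together imply $R=0$.*

The majorants are exactly the matrices with $M\succeq\pm B$ and $Me=0$, and $M$ determines $S$. Any splitting becomes non-redundant after subtracting a common part $R$ of maximal trace, which takes one SDP.

Dualizing (4) with a common multiplier $y$ means adding $2y^T(Z_1-Z_2)e$ to the objective and deleting (4). The resulting bound $\nu_y(S)\le\mu(S)$ is simply $\nu(S)$ for the matrix $A+ye^T+ey^T$. All results of Sections 3 and 4 therefore apply to $\nu_y$ for each fixed $y$.

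Let $B$ have $m_1$ positive and $m_2$ negative eigenvalues, and put $J=I_{m_1}\oplus(-I_{m_2})$. A *frame* is an $n\times(m_1+m_2)$ matrix $F=[F_1,F_2]$ with $FJF^T=B$. It has full column rank and the same range as $B$. It gives the splitting $(F_1F_1^T,F_2F_2^T)$, whose majorant is $FF^T$. The next lemma is a form of the known parametrization [14, 16].

**Lemma 2.2.** *The non-redundant splittings are exactly those given by frames. If $F$ is a frame and $H$ is symmetric with $HJ=-JH$, then $F\exp(\theta H/2)$ is a frame for every real $\theta$. Every non-redundant splitting has majorant $F\exp(H)F^T$ for some such $H$.*

*Proof.* A common part $R$ has its range inside the ranges of $B_1$ and $B_2$. Conversely, if $z\neq0$ lies in both ranges, a small multiple of $zz^T$ is a common part. So $S$ is non-redundant exactly when the two ranges intersect trivially. For full-rank factorizations $B_k=F_kF_k^T$, this says that $[F_1,F_2]$ has full column rank. The first claim follows from the law of inertia.

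If $HJ=-JH$, then

$$\exp(\theta H)J=J\exp(-\theta H), \tag{6}$$

which gives the second claim. Any other frame has the form $FT$ with $TJT^T=J$. Then $T^{-1}=JT^TJ$, so $(TT^T)^{-1}=JTT^TJ$. Hence $H=\log(TT^T)$ satisfies $JHJ=-H$. □

We call the family of splittings $S_\theta$ with majorants $M_\theta=F\exp(\theta H)F^T$ a *geodesic*. Any two non-redundant splittings are joined by a geodesic. On the range of $B$, the majorant of their midpoint is the matrix geometric mean of their majorants. It satisfies the following extension of the arithmetic–geometric mean inequality.

**Lemma 2.3.** *Let $M,M'$ be the majorants of two points of a geodesic, and let $\bar M$ be the majorant of their midpoint. For all scalars $w,w'>0$ and $|\rho|<1$,*

$$w(M-\rho B)+w'(M'+\rho B)\succeq 2\sqrt{ww'(1-\rho^2)}\,\bar M. \tag{7}$$

*Proof.* Using a frame at the midpoint, we can write $\bar M=FF^T$, $M=F\exp(H)F^T$ and $M'=F\exp(-H)F^T$. By (6),

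$$N:=\exp(H)-\rho J=\exp(H/2)(I-\rho J)\exp(H/2)\succ0,$$

and $N(\exp(-H)+\rho J)=(1-\rho^2)I$. The left side of (7) therefore equals

$$F\big(wN+w'(1-\rho^2)N^{-1}\big)F^T.$$

Now apply the scalar arithmetic–geometric mean inequality to each eigenvalue of $N$. □

## 3 Concavity of the Lower Bound

In this section we prove that $\nu$ is concave on geodesics, and then describe its maximizers.

### 3.1 The mean of two multipliers

For vectors $t\ge|\beta|$, define

$$g(t,\beta)=\max\Big\{\langle A,Z_2-Z_1\rangle:\ Z_k\succeq0,\ \mathrm{diag}(Z_1)=\tfrac{t+\beta}2,\ \mathrm{diag}(Z_2)=\tfrac{t-\beta}2\Big\}.$$

This function is continuous, because each $Z_k$ ranges over a diagonal rescaling of the compact set of correlation matrices. The dual SDP is strictly feasible, so

$$g(t,\beta)=\inf_{(s,w)\in\mathcal D}\,(w^Tt-s^T\beta),\qquad \mathcal D=\{(s,w):-D_w\prec A-D_s\prec D_w\}. \tag{8}$$

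If $t>|\beta|$, the primal is also strictly feasible, and the infimum is attained in the closure of $\mathcal D$. By (5),

$$\nu(X,S)=q(X)-g\big(\tau_X(M),\tau_X(B)\big)=\sup_{(s,w)\in\mathcal D}f_{s,w}(X,S), \tag{9}$$

where

$$f_{s,w}(X,S)=q(X)-\sum_{i}\langle w_iM-s_iB,\Sigma_i(X)\rangle .$$

Since $w>0$ on $\mathcal D$, the function $g$ is nondecreasing in $t$. In particular, removing redundancy never decreases $\nu(X,S)$. For $(s,w)$ in the closure of $\mathcal D$, the function $f_{s,w}$ is convex in $X$, because its quadratic part is

$$\mathrm{Tr}\big((A-D_{s-w})XB_1X^T\big)+\mathrm{Tr}\big((D_{s+w}-A)XB_2X^T\big).$$

Hence $\nu(X,S)$ is convex in $X$.

**Lemma 3.1.** *Let $(s,w),(s',w')\in\mathcal D$, and define*

$$\rho_i=\frac{s_i-s_i'}{w_i+w_i'},\qquad \bar s_i=\frac{w_i's_i+w_is_i'}{w_i+w_i'},\qquad \bar w_i=\sqrt{w_iw_i'(1-\rho_i^2)}. \tag{10}$$

*Then $|\rho_i|<1$ for all $i$, and $(\bar s,\bar w)\in\mathcal D$.*

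*Proof.* We have $|A_{ii}-s_i|<w_i$ and $|A_{ii}-s_i'|<w_i'$, so $|\rho_i|<1$.

Let $z\ne0$ and $y=Az$. The matrix $D_w^{-1/2}(A-D_s)D_w^{-1/2}$ has norm less than one. Applying it to $D_w^{1/2}z$ gives

$$\sum_i\frac{(y_i-s_iz_i)^2}{w_i}<\sum_iw_iz_i^2 .$$

The same inequality holds for $(s',w')$. With $\alpha_i=1/w_i+1/w_i'$, completing the square gives

$$\frac{(y_i-s_iz_i)^2}{w_i}+\frac{(y_i-s_i'z_i)^2}{w_i'}=\alpha_i(y_i-\bar s_iz_i)^2+(w_i+w_i')\rho_i^2z_i^2 .$$

Adding the two inequalities, we obtain

$$\sum_i\alpha_i(y_i-\bar s_iz_i)^2<\sum_i(w_i+w_i')(1-\rho_i^2)z_i^2=\sum_i\alpha_i\bar w_i^2z_i^2 .$$

If $(A-D_{\bar s})z=\lambda D_{\bar w}z$, this forces $\lambda^2<1$. Thus all eigenvalues of the symmetric matrix $D_{\bar w}^{-1/2}(A-D_{\bar s})D_{\bar w}^{-1/2}$ lie in $(-1,1)$, which means $(\bar s,\bar w)\in\mathcal D$. □

The factor $\sqrt{1-\rho^2}$ that is lost in Lemma 2.3 is exactly the factor gained in Lemma 3.1. This gives our main result. Let $\mathcal Y^0(S)$ be the set of matrices $Y_1-Y_2$ that satisfy (3) for some $X\in\Omega$.

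**Theorem 3.2.** *Let $S_\theta$ be a geodesic of non-redundant splittings. For every symmetric $A$, every $C$ and every $X\in\Omega$, the functions $\nu(X,S_\theta)$ and $\nu(S_\theta)$ are concave in $\theta\in\Re$. Moreover, for $0\le\theta\le1$,*

$$\mathcal Y^0(S_\theta)\subseteq(1-\theta)\,\mathcal Y^0(S_0)+\theta\,\mathcal Y^0(S_1). \tag{11}$$

*Proof.* Let $S,S'$ be two points of the geodesic, with midpoint $\bar S$. Take $(s,w),(s',w')\in\mathcal D$ and form (10). Direct substitution shows that

$$s_i+s_i'=2\bar s_i+(w_i-w_i')\rho_i. \tag{12}$$

By (12) and Lemma 2.3,

$$\begin{aligned}(w_iM-s_iB)+(w_i'M'-s_i'B)&=w_i(M-\rho_iB)+w_i'(M'+\rho_iB)-2\bar s_iB\\&\succeq2(\bar w_i\bar M-\bar s_iB).\end{aligned}$$

Take the inner product with $\Sigma_i(X)\succeq0$ and sum over $i$. Together with Lemma 3.1, this yields

$$2\nu(X,\bar S)\ge2f_{\bar s,\bar w}(X,\bar S)\ge f_{s,w}(X,S)+f_{s',w'}(X,S').$$

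Taking suprema shows that $\nu(X,S_\theta)$ is midpoint concave. It is continuous, so it is concave. Its minimum over $X$ is then concave as well.

For $C=0$, the value $\nu(S)$ is the minimum of $\langle A,Y\rangle$ over the compact convex set $\mathcal Y^0(S)$. So the minimum of any linear function over the left side of (11) is at least its minimum over the right side. The inclusion follows by separation. □

The argument is pointwise in $X$. Concavity of the bound therefore persists at the nodes of a branch and bound tree, where $\Omega$ is replaced by a face. It also persists when linear cuts on $(X,Y_1-Y_2)$ are dualized with fixed multipliers.

### 3.2 A weighted minimal trace principle

By (3), the diagonal of $A$ contributes only a linear function of $X$, which can be moved into $C$. If $A$ is diagonal, the splitting is irrelevant. In this subsection and in Section 4 we thus assume that $\mathrm{diag}(A)=0$ and $A\ne0$.

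Suppose that all entries of $X\in\Omega$ are at least $\gamma>0$. From $z^T\Sigma_i(X)z=\min_c\sum_jX_{ij}(z_j-c)^2$ we get $\gamma P\preceq\Sigma_i(X)\preceq I$. Consequently,

$$\gamma\,\mathrm{Tr}(B_k)\le\tau_X(B_k)_i\le\mathrm{Tr}(B_k),\qquad g\big(\tau_X(M),\tau_X(B)\big)\ge2\gamma\|A\|_{\max}\mathrm{Tr}(M). \tag{13}$$

For the last inequality, give each $Z_k$ a single pair of off-diagonal entries $\pm\gamma\,\mathrm{Tr}(B_k)$, placed at an entry of $A$ of largest modulus.

**Corollary 3.3.** *The maximum $\nu^*$ of $\nu$ over all splittings is attained at a non-redundant splitting. Every local maximizer among the non-redundant splittings is a global maximizer, and*

$$\nu^*=\min_{X\in\Omega}\ \sup_S\ \nu(X,S). \tag{14}$$

*Proof.* By (13) with $X=E/n$, the superlevel sets of the continuous function $\nu$ are bounded. So the maximum is attained, and removing redundancy preserves it. The second claim follows by joining a local maximizer to a global one by a geodesic.

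Fan's minimax theorem [7] has the following special case. Let $f(X,S)$ be continuous and convex in $X$ on a compact convex set. Suppose that every convex combination of two functions $f(\cdot,S)$ and $f(\cdot,S')$ is bounded above by some $f(\cdot,S'')$. Then $\min_X\sup_Sf=\sup_S\min_Xf$. Theorem 3.2 supplies $S''$, and (14) follows. □

Thus nothing is gained by letting the splitting depend on $X$. It also follows from (14) that $\nu(S)=\nu^*$ if and only if $S$ maximizes $\nu(X,\cdot)$ for some $X$ that minimizes $\nu(\cdot,S)$. Our next theorem makes this condition explicit.

**Theorem 3.4.** *Let $S$ be non-redundant and $X\in\Omega$. Suppose that $\nu(X,S)=f_{s,w}(X,S)$ for some $(s,w)$ in the closure of $\mathcal D$, and put $W=\sum_iw_i\Sigma_i(X)$. The following statements are equivalent:*

*(i) $S$ maximizes $\nu(X,\cdot)$ over all splittings;*

*(ii) $B_1WB_2=0$;*

*(iii) $S$ minimizes $\mathrm{Tr}(WB_1)$ over all splittings.*

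*Proof.* Since $W\succeq0$, only non-redundant competitors matter in (i) and (iii). Let $F$ be a frame of $S$, and consider a geodesic with $S_0=S$. The concave function $\nu(X,S_\theta)$ lies above the smooth function $f_{s,w}(X,S_\theta)$ and touches it at $\theta=0$. Its only supergradient at $0$ is therefore the derivative of the latter, which is $-\langle F^TWF,H\rangle$.

The matrix $H$ ranges over all symmetric matrices with zero diagonal blocks. So (i) is equivalent to $F_1^TWF_2=0$, and hence to (ii). Finally, $\langle W,M_\theta\rangle$ is convex in $\theta$, with derivative $\langle F^TWF,H\rangle$ at $0$. Since $B_1=(M+B)/2$, statement (iii) is equivalent to the same condition. □

With $W$ replaced by $I$, conditions (ii) and (iii) describe the orthogonal splitting and the minimal trace principle of [12]. Theorem 3.4 says that the correct weight is the one produced by the solution of the relaxation itself.

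## 4 Computing the Strongest Splitting

Geodesic concavity does not directly permit the use of cutting plane methods. In this section we reduce the maximization of $\nu$ to two ordinary convex problems.

If $B$ is semidefinite, it has only one non-redundant splitting, so let $B$ be indefinite. We scale the data so that $\|A\|_{\max}=1$ and the orthogonal splitting has $\mathrm{Tr}(M)=1$. Every splitting then has $\mathrm{Tr}(M)\ge1$ by [12, Theorem 2.6]. Put $V=n^2+\sum_{i,j}|C_{ij}|$.

By a *small SDP* we mean one with $O(n^2)$ variables and two semidefinite blocks of order at most $n$. We count as one step an arithmetic operation, an elementary function, a symmetric eigendecomposition, or the exact primal and dual solution of a small SDP.

**Theorem 4.1.** *For $0<\epsilon\le1$, a non-redundant splitting $\hat S$ with $\nu(\hat S)\ge\nu^*-\epsilon$ can be computed using a number of steps polynomial in $n$ and $\log(V/\epsilon)$, and one linear program of polynomial size.*

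We use the following lemma, which is proved in Appendix 1.

**Lemma 4.2.** *Let $0<\gamma,\delta<1$, and let all entries of $X\in\Omega$ be at least $\gamma$. A non-redundant $S$ with $\nu(X,S)\ge\sup_{S'}\nu(X,S')-\delta$ can be computed in a number of steps polynomial in $n$ and $\log(1/(\gamma\delta))$.*

*Proof of Theorem 4.1.* Taking diagonal $Z_k$ shows that $\nu(X,S)\le q(X)\le V$. For the orthogonal splitting, all entries of $Y_1-Y_2$ have modulus at most one, so $\nu^*\ge-V$. Set $\xi=\epsilon/(8V)$ and $\gamma=\xi/(2n)$.

We run the central-cut ellipsoid method in the affine hull of $\Omega$, starting from the ball of radius $\sqrt n$ about $E/n$. At a center $X_j$ there are two cases.

- If an entry of $X_j$ is less than $\gamma$, keep the half-space in which this entry is at least its present value.
- Otherwise, Lemma 4.2 gives $S_j$ with $\nu(X_j,S_j)\ge\nu^*-\epsilon/4$. Both parts of $S_j$ are nonzero, so by (13) optimal multipliers $(s,w)$ exist in (9). Let $L_j$ be the tangent affine function of $f_{s,w}(\cdot,S_j)$ at $X_j$. Then $L_j\le\nu(\cdot,S_j)\le V$ on $\Omega$, and $L_j(X_j)\ge\nu^*-\epsilon/4$. If $L_j$ is constant on $\Omega$, output $S_j$. If not, keep the half-space $L_j\le L_j(X_j)$.

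After $O(n^4\log(n/\xi))$ iterations, the ellipsoid has smaller volume than a ball of radius $\xi/(2n)$. Let $X^\circ$ minimize $\max_jL_j$ over $\Omega$, and let $m$ be the minimum value.

Consider the points $X=(1-\xi)X^\circ+\xi U$, where $U$ lies in the affine hull within distance $1/(2n)$ of $E/n$. Each such $U$ belongs to $\Omega$. These points form a ball of radius $\xi/(2n)$, and all their entries are at least $\gamma$. One of them must therefore have been removed by a cut of the second kind. For this point and this cut,

$$\nu^*-\epsilon/4<L_j(X)\le(1-\xi)m+\xi V.$$

If $m<\nu^*-\epsilon$, the right side is at most $\nu^*-(1-\xi)\epsilon+2\xi V\le\nu^*-5\epsilon/8$, a contradiction. So $m\ge\nu^*-\epsilon$.

Linear programming duality now gives weights $\lambda_j\ge0$, summing to one, with $\sum_j\lambda_jL_j\ge m$ on $\Omega$. (Extracting such weights from an ellipsoid run is the idea of accuracy certificates [10].) Discard the zero weights and renumber. Start with $S_1$, and for $j=2,3,\dots$ move the fraction $\lambda_j/(\lambda_1+\dots+\lambda_j)$ of the way along a geodesic to $S_j$. By Theorem 3.2 and induction, the final splitting $\hat S$ satisfies

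$$\nu(X,\hat S)\ge\sum_j\lambda_j\nu(X,S_j)\ge\sum_j\lambda_jL_j(X)\ge\nu^*-\epsilon\qquad\text{for all }X\in\Omega.\qquad\square$$

## 5 The Model with Row-sum Equations

We now return to the bound $\mu$ of [12].

### 5.1 Relations between the lower bounds

SDP duality on the subspace $e^\perp$, where the dual is again strictly feasible, gives

$$\mu(X,S)=\sup\big\{q(X)-p^T\tau_X(B_1)-v^T\tau_X(B_2):\ P(D_p+A)P\succeq0,\ P(D_v-A)P\succeq0\big\}. \tag{15}$$

With $p=w-s$ and $v=w+s$, this is (9) with the matrix inequalities required only on $e^\perp$. We first show that dualizing (4) loses nothing at a given splitting if its optimal multiplier $w$ is positive.

**Proposition 5.1.** *Suppose that $w>0$, that $|z^T(A-D_s)z|\le z^TD_wz$ for all $z\perp e$, and that $\mu(S)=\min_{X\in\Omega}f_{s,w}(X,S)$. Then $\nu_y(S)=\mu(S)$ for an explicit $y$. In particular, any maximizer $\hat S$ of $\nu_y$ has $\mu(\hat S)\ge\mu(S)$.*

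*Proof.* Put $G=A-D_s$, $\omega=D_w^{-1}e/(e^TD_w^{-1}e)$ and $Q=I-\omega e^T$. The matrix $Q$ is the $D_w$-orthogonal projection onto $e^\perp$, so

$$\pm Q^TGQ\preceq Q^TD_wQ\preceq D_w.$$

Also $Q^TGQ=G+ye^T+ey^T$ for $y=\frac12(\omega^TG\omega)e-G\omega$. Thus $(s,w)$ is dual feasible for $\nu_y$, which gives $\nu_y(S)\ge\mu(S)$. Both claims follow because $\nu_y\le\mu$. □

For a global guarantee we use a reduction that does not depend on the splitting. Adding a sum-matrix to $A$, or moving its diagonal into $C$, changes neither $\mu$ nor the objective on $\Pi$. For $n\ge3$ and $\mathrm{diag}(A)=0$, solve $(n-2)y+(e^Ty)e=-Ae$ and replace $A$ by $A+ye^T+ey^T-2D_y$. After this classical reduction,

$$\mathrm{diag}(A)=0,\qquad Ae=0,\qquad Be=0. \tag{16}$$

For the reduced data, define

$$\bar q=\langle C,E\rangle/n,\qquad \ell=\max_{X\in\Pi}\langle C,X\rangle-\bar q .$$

The average of $XBX^T$ over $\Pi$ is a combination of $I$ and $E$, both orthogonal to $A$. So $\bar q$ is the mean objective value over all permutations.

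Suppose that the original matrices $A_0,B_0$ have zero diagonals and that there is no linear cost. The reduced linear term is then $-2y^TXB_0e$. Hence $\ell=0$ if $A_0$ or $B_0$ has constant row sums.

**Lemma 5.2.** *Let $n\ge6$, $\mathrm{diag}(PD_pP)\ge0$ and $\bar p=e^Tp/n$. Then $p+2\bar pe\ge0$ and $PD_pP\preceq 2D_p+2\bar pI$.*

*Proof.* We have $(PD_pP)_{ii}=((n-2)p_i+\bar p)/n$. So the numbers $\pi_i=p_i+\bar p/(n-2)$ are nonnegative, and their sum is $n(n-1)\bar p/(n-2)$. This gives $\bar p\ge0$ and the first claim.

Write $z=x+\frac c2e$ with $x\perp e$. Expanding gives

$$\begin{aligned}z^T(2D_p+2\bar pI-PD_pP)z&=\sum_ip_i(x_i+c)^2+2\bar p\|x\|^2\\&=\sum_i\pi_i(x_i+c)^2+\frac{\bar p}{n-2}\big((2n-5)\|x\|^2-nc^2\big).\end{aligned}$$

Let $j$ minimize $|x_j+c|$. Since $\|x\|^2\ge nx_j^2/(n-1)$, the last expression is at least

$$\frac{n\bar p}{n-2}\Big((n-1)(x_j+c)^2+\frac{2n-5}{n-1}x_j^2-c^2\Big).$$

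This is nonnegative by the Cauchy–Schwarz inequality, because $\frac1{n-1}+\frac{n-1}{2n-5}\le1$ for $n\ge6$. □

**Theorem 5.3.** *Let $n\ge6$ and assume (16). Every splitting $S$ satisfies*

$$\bar q-\mu(S)\le\bar q-\nu(S)\le4\big(\bar q-\mu(S)\big)+\ell. \tag{17}$$

*Consequently, the splitting $\hat S$ of Theorem 4.1 satisfies*

$$\bar q-\mu(\hat S)\le4\Big(\bar q-\sup_S\mu(S)\Big)+\ell+\epsilon .$$

*Proof.* Let $(p,v)$ be feasible in (15). Put $p'=2p+2\bar pe$ and $v'=2v+2\bar ve$, where $\bar v=e^Tv/n$. Since $A=PAP$ has zero diagonal, Lemma 5.2 applies to both $p$ and $v$. It gives $D_{p'}+A\succeq0$ and $D_{v'}-A\succeq0$. By weak duality,

$$\nu(X,S)\ge q(X)-p'^T\tau_X(B_1)-v'^T\tau_X(B_2).$$

We compare this with (15) at $X'=\frac12(X+E/n)$. Using $B_1e=0$, we find

$$4\tau_{X'}(B_1)_i=2\tau_X(B_1)_i+\tfrac2n\mathrm{Tr}(B_1)+x_i^TB_1x_i,\qquad e^T\tau_X(B_1)=\mathrm{Tr}(B_1)-\sum_ix_i^TB_1x_i .$$

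Therefore

$$4p^T\tau_{X'}(B_1)-p'^T\tau_X(B_1)=\sum_i(p_i+2\bar p)\,x_i^TB_1x_i\ge0,$$

and the same holds for $v$ and $B_2$. Furthermore,

$$4\big(q(X')-\bar q\big)=\mathrm{Tr}(AXBX^T)+2\big(\langle C,X\rangle-\bar q\big)\le q(X)-\bar q+\ell .$$

Combining these relations and taking the supremum over $(p,v)$, we obtain

$$\nu(X,S)-\bar q\ge4\big(\mu(X',S)-\bar q\big)-\ell\ge4\big(\mu(S)-\bar q\big)-\ell .$$

Minimizing over $X$ proves (17). The last claim follows from $\mu(\hat S)\ge\nu(\hat S)\ge\nu(S)-\epsilon$. □

### 5.2 Two examples

In both examples $c=e_1-e_2$ and $d=e_3-e_4$. The first shows that Theorem 3.2 does not extend to $\mu$.

**Example 5.4.** Let $n=4$, $a=(1,1,-1,-1)^T$ and $\Lambda>0$, and take

$$A=aa^T,\qquad B=cd^T+dc^T,\qquad C=\Lambda(E-aa^T).$$

Let $S(\lambda)$ have parts $\frac12(\lambda c\pm d/\lambda)(\lambda c\pm d/\lambda)^T$. Its majorant is $\lambda^2cc^T+\lambda^{-2}dd^T$, so $S(1)$ is the midpoint of $S(2)$ and $S(1/2)$. The feasible point

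$$X=\tfrac14(E+aa^T),\qquad Z_1=\tfrac12(cc^T+dd^T),\qquad Z_2=\tfrac12aa^T$$

shows that $\mu(S(1))\le-8$.

The feasible sets are compact, so as $\Lambda\to\infty$ the value $\mu(S(\lambda))$ tends to the minimum over those $X$ that consist of two diagonal blocks of order two. For such $X$ we have $q(X)=0$ and $\mathrm{diag}(Z_2)\le\frac12(\lambda^2,\lambda^2,\lambda^{-2},\lambda^{-2})^T$. The equation $Z_2e=0$ gives

$$a^TZ_2a=4(e_1+e_2)^TZ_2(e_1+e_2)=4(e_3+e_4)^TZ_2(e_3+e_4)\le8\min(\lambda^2,\lambda^{-2}).$$

The limit is thus at least $-2$ for $\lambda=2$ and $\lambda=1/2$. For large $\Lambda$, the midpoint is strictly worse than both endpoints.

The second example shows that none of the three schemes of [12], applied to $B$ in the basic model, has a guarantee like that of Theorem 5.3.

**Example 5.5.** Let $n\ge6$ be even and $b=(0,0,-1,1,\dots,-1,1)^T$. Take

$$A=cd^T+dc^T,\qquad B=cb^T+bc^T,\qquad C=0.$$

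Then (16) holds and $\bar q=\ell=0$. For the splitting with parts $\frac12(c\pm b)(c\pm b)^T$, we have $\mathrm{diag}(Y_k)=e/2$. The matrix $A$ has eight nonzero entries, all of modulus one, so $\nu\ge-8$. Since $q(I)=-8$, this splitting gives the exact optimum.

Let the first four rows of $X$ be $\big(\frac14,\frac14,\frac1{2(n-2)},\dots,\frac1{2(n-2)}\big)$, and let the other rows be $\big(0,0,\frac1{n-2},\dots,\frac1{n-2}\big)$. Then $X\in\Omega$ and $X^TAX=0$. By the law of total variance,

$$\Sigma_1(X)\succeq\tfrac18cc^T+\tfrac1{2(n-2)}P',$$

where $P'$ projects onto the zero-sum vectors supported on the last $n-2$ coordinates.

Given PSD matrices $B_1,B_2$, put $t_k=\langle B_k,\Sigma_1(X)\rangle$. On the first four coordinates take $Z_1=t_1(c-d)(c-d)^T$ and $Z_2=t_2(c+d)(c+d)^T$. Complete both block-diagonally by suitable multiples of the centering projection of order $n-4$. Then (5) holds and $\langle A,Y_1-Y_2\rangle=-8(t_1+t_2)$.

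The orthogonal splitting has $M=\lambda^2cc^T+\lambda^{-2}bb^T$ with $\lambda^2=\sqrt{(n-2)/2}$. Its bound is therefore at most $-c^TMc=-\sqrt{8(n-2)}$.

In the one-matrix and sum-matrix schemes, $B_2=ue^T+eu^T+D-B\succeq0$ with $D$ diagonal, and the objective reduces to $-\langle A,Y_2\rangle$. Put $\alpha_1=c^TB_2c$ and $\alpha_2=b^TB_2b=\sum_{j\ge3}D_{jj}$. Then

$$\alpha_1\alpha_2\ge(c^TB_2b)^2=4(n-2)^2,\qquad \langle B_2,P'\rangle=\tfrac{n-3}{n-2}\,\alpha_2 .$$

It follows that

$$t_2\ge\frac{\alpha_1}8+\frac{(n-3)\alpha_2}{2(n-2)^2}\ge\sqrt{n-3}.$$

These bounds are thus at most $-8\sqrt{n-3}$, for every choice of $u$ and $D$.

## 6 Conclusions

With the row-sum equations dropped or dualized by a common fixed multiplier, the matrix splitting bound is geodesically concave on the non-redundant splittings. Its maximum can be approximated to any accuracy with small SDPs. With those equations kept, concavity fails, but for $n\ge6$ the same method comes within a factor of 4 of the strongest PSD splitting in the sense of Theorem 5.3.

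We have not maximized $\mu$ exactly, and we do not claim that the factor 4 is best possible. Our results apply to $B-D$ for any fixed diagonal $D$, but they do not optimize over $D$. The comparisons in Section 5 concern the basic model, without the additional cuts of [11, 12]. Finally, Theorem 4.1 counts exact SDP solutions; we have neither analyzed its bit complexity nor tested it numerically.

## 7 Appendix 1: Proof of Lemma 4.2

Put $\beta=\tau_X(B)$. By (9), we must minimize $g(\tau_X(M),\beta)$ over all majorants. Since $B$ is indefinite, (13) gives $\tau_X(M)>|\beta|$. We introduce coordinates $\eta$ by

$$t_i(\eta)=\tfrac12\big(\exp(\eta_i)+\beta_i^2\exp(-\eta_i)\big),\qquad \eta\in\mathcal O=\{\eta:\exp(\eta_i)>|\beta_i|\ \text{for all }i\}.$$

This map is a bijection from $\mathcal O$ onto $\{t:t>|\beta|\}$. Each $t_i$ has positive derivative in $\eta_i$, and $t_i\le\exp(\eta_i)\le2t_i$. Define

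$$\varphi(\eta)=g(t(\eta),\beta),\qquad \mathcal H=\{\eta\in\mathcal O:\ \tau_X(M)\le t(\eta)\text{ for some majorant }M\}.$$

Because $g$ is nondecreasing in $t$, our problem is equivalent to minimizing $\varphi$ over $\mathcal H$.

**Lemma 7.1.** *The function $\varphi$ is convex on $\mathcal O$, and $\mathcal H$ is closed and convex.*

*Proof.* Let $\eta,\eta'\in\mathcal O$ have midpoint $\bar\eta$, and let $t,t',\bar t$ be the three images. Put $h_i=(\eta_i-\eta_i')/2$ and $r_i=(\bar t_i^{\,2}-\beta_i^2)^{1/2}$. Then $t_it_i'=\bar t_i^{\,2}+\beta_i^2\sinh^2h_i$ and $t_i-t_i'=2r_i\sinh h_i$. For every $\rho$ it follows that

$$(t_i-\rho\beta_i)(t_i'+\rho\beta_i)=(1-\rho^2)\bar t_i^{\,2}+(\beta_i\sinh h_i+\rho r_i)^2. \tag{18}$$

Take $(s,w),(s',w')\in\mathcal D$ and form (10). By (12), the arithmetic–geometric mean inequality and (18),

$$\begin{aligned}(w_it_i-s_i\beta_i)+(w_i't_i'-s_i'\beta_i)&=w_i(t_i-\rho_i\beta_i)+w_i'(t_i'+\rho_i\beta_i)-2\bar s_i\beta_i\\&\ge2(\bar w_i\bar t_i-\bar s_i\beta_i).\end{aligned}$$

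Lemma 3.1 and (8) now give $\varphi(\eta)+\varphi(\eta')\ge2\varphi(\bar\eta)$. By continuity, $\varphi$ is convex.

Next let $\eta,\eta'\in\mathcal H$. Choose non-redundant splittings with $\tau_X(M)\le t$ and $\tau_X(M')\le t'$, and let $\bar M$ be the majorant of their midpoint. Fix $i$ and set $\rho=-\beta_i\sinh(h_i)/r_i$. Then $|\rho|<1$. Indeed, if $\beta_i\neq0$, we have $r_i=|\beta_i|\sinh(\bar\eta_i-\log|\beta_i|)$ and $\bar\eta_i-\log|\beta_i|>|h_i|$.

Apply (7) with the scalars $w=t_i'+\rho\beta_i$ and $w'=t_i-\rho\beta_i$, and take the inner product with $\Sigma_i(X)$. The left side is at most $2ww'$, so by (18),

$$(1-\rho^2)\,\tau_X(\bar M)_i^2\le ww'=(1-\rho^2)\,\bar t_i^{\,2}.$$

This holds for every $i$, so $\bar\eta\in\mathcal H$. By (13), the majorants with $\tau_X(M)$ below a given vector form a compact set. Hence $\mathcal H$ is closed, and being midpoint convex, it is convex. □

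We use the ellipsoid method in the following standard form [2, Chapter 5]. Let $K\subset\Re^n$ be compact and convex, contain a ball of radius $r_0$, and lie in a known ball of radius $r_1$. Let $\varphi$ be convex and vary by at most $\Delta$ on $K$. Suppose that a routine either separates a given point from $K$, or confirms membership and returns the value and a subgradient of $\varphi$. Then a $\delta$-minimizer in $K$ is found with $O(n^2\log(2+r_1\Delta/(r_0\delta)))$ calls.

To choose $K$, note that $0\le g(t,\beta)\le n^2\max_it_i$. The orthogonal splitting has $\tau_X(M)\le e$, so its value is at most $n^2$. By (13), any splitting that is at least as good satisfies $\tau_X(M)\le\Gamma e$, where $\Gamma=n^2/\gamma$. We may therefore take

$$K=\{\eta\in\mathcal H:\ \eta_i\le\log(2\Gamma)+1\ \text{for all }i\}.$$

This set contains the cube $[\log(2\Gamma),\log(2\Gamma)+1]^n$. On $K$ we have $\eta_i\ge\log\gamma$ and $0\le\varphi\le6n^2\Gamma$.

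It remains to describe the routine. A point outside $\mathcal O$, or one violating an upper bound, is separated by a coordinate cut. At any other point $\eta$ we solve the small SDP

$$\sigma^*=\min\{\sigma:\ \tau_X(M)\le t(\eta)+\sigma e,\ M\succeq\pm B,\ Me=0\}.$$

If $\sigma^*\le0$, then $\eta\in K$, and we store $M$. We then compute optimal multipliers $(s,w)$ in (8) for $t(\eta)$. The smooth function $w^Tt(\cdot)-s^T\beta$ lies above the convex function $\varphi$ on the open set $\mathcal O$ and touches it at $\eta$. Its gradient at $\eta$ is thus a subgradient of $\varphi$.

If $\sigma^*>0$, define $\hat\eta\in\mathcal H$ by $t(\hat\eta)=t(\eta)+\sigma^*e$. Let $\kappa\ge0$, with $e^T\kappa=1$, be optimal multipliers of the $n$ scalar inequalities. By duality, $\hat\eta$ minimizes the smooth function $\kappa^Tt(\cdot)$ over $\mathcal H$. Its gradient $\zeta$ at $\hat\eta$ is nonnegative and nonzero. Since $\mathcal H$ is convex, $\zeta^T\eta'\ge\zeta^T\hat\eta$ for all $\eta'\in\mathcal H$. Since $\hat\eta>\eta$, this inequality separates $\eta$ from $K$.

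The method returns a $\delta$-minimizer $\eta$ together with a majorant satisfying $\tau_X(M)\le t(\eta)$. Removing redundancy from this splitting completes the proof of Lemma 4.2. □
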